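\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\begin{document}

\title{A local limit theorem for the supremum of the standardized uniform empirical process and its maximizing rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the conditional law of the order statistic that maximizes the standardized uniform empirical process, given that the supremum equals $v$. The relative error tends to zero as $v\to\infty$, uniformly in the sample size and in the rank. This yields a second-order expansion for the joint law of the supremum and its location, the exact rate of their asymptotic independence, and the level at which this independence breaks down.
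\end{abstract}

\section{Introduction and Main Results}
Let $F_n$ be the empirical distribution function of an independent sample $X_1,\ldots,X_n$ from the uniform law on $(0,1)$, with order statistics $X_{1:n}<\dots<X_{n:n}$. We study
$$
V_n=\sup_{0<t<1}Q_n(t),\qquad Q_n(t)=\frac{\sqrt n\,|F_n(t)-t|}{\sqrt{t(1-t)}},
$$
together with the point $\tau_n$ where the supremum is attained as a value or as a left limit. Put
$$
a_n=\sqrt{2\log\log n},\qquad b_n=a_n^2+\log a_n-\tfrac12\log(2\pi),\qquad \Gamma(y)=\exp\{-2e^{-y}\}.
$$
Jaeschke \cite{Jaeschke} proves that $\PP(a_nV_n-b_n\le y)\to\Gamma(y)$, see also Eicker \cite{Eicker}. Ferger \cite{Ferger} includes the location and obtains
\begin{equation}\label{ferger}
\PP(\tau_n\le x,\ a_nV_n-b_n\le y)\to\tfrac12\Gamma(y),\qquad 0<x<1,\ y\in\mathbb R .
\end{equation}
Gontscharuk, Landwehr and Finner \cite{GLF1,GLF2} show that intermediate ranks are responsible for the Gumbel limit, and they evaluate the probability that a single order statistic crosses a level in the Gumbel range. Li and Siegmund \cite{LS} approximate tail probabilities of the one-sided supremum by splitting according to the last crossing. Our aim is the joint law of the supremum and the maximizing rank on the level of densities.

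Let $q_k(t)=(k-nt)/\sqrt{nt(1-t)}$. These functions are strictly decreasing, and $V_n$ is the largest of the $2n$ almost surely distinct variables $q_k(X_{k:n})$ and $q_{n+1-k}(1-X_{k:n})$. We label them $(k,+)$ and $(k,-)$, and write $R_n=(r_n,s_n)$ for the label of the largest. Thus $\tau_n=X_{r_n:n}$, and $s_n$ is the sign of the deviation. The pair $(R_n,V_n)$ has a density $f_n(k,s,v)$, of which we use the version (\ref{exact}) below. By reflection, $f_n(k,-,v)=f_n(n+1-k,+,v)$. Let $G_n(v)=\PP(V_n\le v)$.

For $v>0$ and real $x\in(0,n]$ put
$$
D_x=v^2+\frac{4x(n-x)}n,\qquad \gamma_x=\frac v{\sqrt{D_x}},\qquad l_x=\frac{2x+v^2-v\sqrt{D_x}}{2(n+v^2)},
$$
so that $q_x(l_x)=v$. For $0<c\le1$ let $\theta(c)$ be the positive root of $1-\theta=e^{-(1+c)\theta}$. Finally, let
$$
p_k=\PP\big(X_{i:k-1}\ge (i/k)^2\text{ for all }1\le i<k\big),
$$
so that $p_1=1$, $p_2=\frac34$, $p_3=\frac{55}{81}$, and define
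$$
g_n(k,v)=\frac{2k}v\binom nk\,l_k^{\,k}(1-l_k)^{n-k+1}\,\gamma_k^2\,\frac{\theta(\gamma_k)}{\theta(1)}\,p_k .
$$
Our main result requires no relation between $n$, $k$ and $v$.

\begin{theorem}\label{T1}
There are absolute constants $C$ and $v_0$ such that for all $n\ge1$, $1\le k\le n$ and $v\ge v_0$,
$$
\Big|\frac{f_n(k,+,v)}{G_n(v)\,g_n(k,v)}-1\Big|\le C\,\Delta(k,v),\qquad
\Delta(k,v)=\frac{\log v}{v^2}+\min\Big\{\frac{k^2}{v^2},\frac{\log(k+1)}k\Big\}.
$$
In particular, the left side is $O(v^{-1/2})$ uniformly in $n$ and $k$.
\end{theorem}

The factor $G_n(v)$ cancels when we condition on $V_n=v$. Write $\varphi$ for the standard normal density, $\cL$ for the law of a random variable and $\dTV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Put
$$
K_k=\frac{k(n+1-k)}{n+1},\qquad H_n=\sum_{k=1}^n\frac1k,\qquad \nu_n(k,\pm)=\frac1{4H_nK_k}.
$$
Then $\nu_n$ is a probability on the labels. Let $e_n$ be the uniform law on $\cE=\{(1,+),(n,-)\}$.

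\begin{theorem}\label{T2}
With absolute constants $C$ and $v_0$, for all $n\ge1$ and $v\ge v_0$,
\begin{equation}\label{cond}
\dTV\big(\cL(R_n\,|\,V_n=v),\,(1-\pi_n(v))\nu_n+\pi_n(v)e_n\big)\le C\,\frac{\log v}{v^2},\qquad
\pi_n(v)=\frac2{2+H_nv^5\varphi(v)}.
\end{equation}
If $v_n\to\infty$ and $a_nv_n-b_n-2\log\log\log n\to z\in[-\infty,\infty]$ as $n\to\infty$, then
\begin{equation}\label{transition}
\dTV\big(\cL(R_n\,|\,V_n=v_n),\cL(R_n)\big)\to\frac1{1+2e^{-z}}.
\end{equation}
\end{theorem}

So independence persists, even locally, until $a_nV_n-b_n$ reaches $2\log\log\log n$. There the maximizer jumps to the smallest or the largest observation.

The next result sharpens (\ref{ferger}). Let $\lambda(t)=\log(t/(1-t))$.

\begin{theorem}\label{T3}
Put $\delta_n=(\log\log\log n)^2/(16\log\log n)$. As $n\to\infty$, uniformly in $x\in[-1,1]$, $s\in\{+,-\}$ and $y\in\mathbb R$,
$$
\PP\Big(\frac{\lambda(\tau_n)}{\log n}\le x,\ s_n=s,\ a_nV_n-b_n\le y\Big)
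=\frac{1+x}4\big(\Gamma(y)+\delta_n\Gamma'(y)\big)+O\Big(\frac{\log\log\log n}{\log\log n}\Big).
$$
Hence, for fixed $x\in(0,1)$, the supremum over $y$ of the absolute error in (\ref{ferger}) is asymptotic to $\delta_n/(2e)$.
\end{theorem}

The dependence itself vanishes a little faster than this error.

\begin{theorem}\label{T4}
As $n\to\infty$,
\begin{align}
\dTV\big(\cL(R_n,V_n),\cL(R_n)\otimes\cL(V_n)\big)&\sim\frac2{\log\log n},\label{dep1}\\
\sup_{x,y}\big|\PP(\tau_n\le x,V_n\le y)-\PP(\tau_n\le x)\PP(V_n\le y)\big|&\sim\frac1{2\log\log n}.\label{dep2}
\end{align}
Moreover, for every fixed $k\ge1$,
\begin{equation}\label{fixedk}
\PP(r_n=k)\sim\frac{p_k}{k!}\Big(\frac{k^2}{2\log\log n}\Big)^k .
\end{equation}
\end{theorem}

The uniform limit of $\lambda(\tau_n)/\log n$ is to be expected from Jaeschke's results for subintervals. Indeed, on the scale $\lambda$ the standardized Brownian bridge is stationary, and Samorodnitsky and Shen \cite{SS} show asymptotic uniformity of the maximizer for strongly mixing stationary processes. Our contribution is the uniform local statement, together with the threshold and the exact rates. The right side of (\ref{fixedk}) without the factor $p_k$ is the crossing probability of $X_{k:n}$ found in \cite[Lemma 4.1]{GLF2}.

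\begin{remark}
In (\ref{dep1}) one cannot replace $R_n$ by $\tau_n$. Given $\tau_n$, the variable $V_n$ has at most $2n$ possible values, so $\cL(\tau_n,V_n)$ is singular to the product of its marginals for every $n$. Note also that we do not compute $v_0$, and that we claim nothing about the density below this level.
\end{remark}

\section{The proofs}
We split the sample at the maximizer, as one does for diffusions \cite{CFS}. Lemma \ref{Ldec} shows that the distant observations only contribute the factor $G_n(v)$, however small it is. Lemma \ref{Lloc} replaces the nearby boundary by its tangent. This device is classical, see Woodroofe \cite{Woodroofe} and Loader \cite{Loader}, and the factor $\gamma_k$ that it produces on the right of $k$ already occurs in \cite[formula (6)]{LS}. We need it on both sides, with a uniform relative error.

Throughout, $U_k=X_{k:n}$. Constants in $C$ and $O(\cdot)$ are absolute unless stated otherwise, and $v$ exceeds a sufficiently large absolute constant. We use the following known facts.

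\begin{itemize}
\item[(F1)] The $U_k$ form a Markov chain. Under $\PP_{k,x}=\PP(\cdot\,|\,U_k=x)$ the observations in $(0,x)$ and in $(x,1)$ are independent uniform samples, and with independent standard exponential $E_i$,
$$
\log\frac x{U_j}=\sum_{i=j}^{k-1}\frac{E_i}i\quad(j<k),\qquad \log\frac{1-x}{1-U_j}=\sum_{i=k+1}^j\frac{E_i}{n+1-i}\quad(j>k).
$$
Further, $(F_m(x)-x)/(1-x)$ is a martingale and $F_m(x)/x$ a reverse martingale. See \cite{SW}.
\item[(F2)] $\PP(X_{h:m}\ge\mu h/m\text{ for all }h\le m)=1-\mu$ for $0\le\mu\le1$ (Daniels \cite{Daniels}).
\item[(F3)] If two densities on $\mathbb R^m$ satisfy $f(y)\tilde f(z)\le f(y\wedge z)\tilde f(y\vee z)$ for all $y,z$, then $f$ is stochastically smaller than $\tilde f$ (Holley's inequality, see Preston \cite{Preston}). Hence the uniform law on a set $\{y_1\le\dots\le y_m:c_h\le y_h\le c_h'\}$ of positive volume increases stochastically with all $c_h$ and $c_h'$. In particular, two events that consist of lower bounds for uniform order statistics are positively correlated.
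\item[(F4)] Marginals of log-concave functions are log-concave (Pr\'ekopa \cite{Prekopa}). A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ \cite[Lemma 5.5]{LV}.
\end{itemize}

The first lemma is a fourth-moment variant of the maximal inequality in \cite{Ferger}.

\begin{lemma}\label{Lmax}
Let $m\ge1$, $z\ge2$, $\ell\ge1$, and let $S\subset(0,1)$ be a closed interval such that $\lambda(S)$ has length at most $\ell$. Then
$$
\PP\big(\sup\nolimits_SQ_m\ge z\big)\le C\big(z^{-2}+\min\{\ell,\log m\}z^{-4}\big).
$$
If $mx(1-x)\ge1$ on $S$, the probability is at most $C\ell z^{-4}$.
\end{lemma}

\begin{proof}
The process $e^{\lambda(x)/2}Q_m(x)$ is the modulus of a martingale. If $0\le\lambda(x_1)-\lambda(x_0)\le1$, Doob's inequality gives
$$
\PP\big(\sup\nolimits_{[x_0,x_1]}Q_m\ge z\big)\le e^2z^{-4}\,\EE Q_m(x_1)^4\le e^2z^{-4}\Big(3+\frac1{mx_1(1-x_1)}\Big).
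$$
Cut $S$ at the points where $\lambda$ is an integer. Summation proves the second claim. For the first, let $x_*=1/(mz^2)$. With probability at least $1-2z^{-2}$ all observations lie in $[x_*,1-x_*]$, and then $Q_m<1$ outside this interval. Inside it there are at most $2+\min\{\ell,2\log(mz^2)\}$ pieces, and the terms $1/(mx_1(1-x_1))\le4e^{|\lambda(x_1)|}/m$ sum to $O(z^2)$.
\end{proof}

Next we treat straight boundaries. For $m\ge1$ and $0<c\le1$ let
$$
L_h^+(c)=\{X_{h:m}\ge(1-c)h/m\}\quad(h\le m),\qquad L_h^-(c)=\{X_{h:m-1}\le(1+c)h/m\}\quad(h<m).
$$
Since $\theta$ is the inverse of $\theta\mapsto\theta/2+\theta^2/3+\cdots$, it is concave and $2$-Lipschitz, with $\theta(c)\ge\theta(1)c$ and $\theta(c)=2c+O(c^2)$.

\begin{lemma}\label{Lline}
We have $\PP(\bigcap_hL_h^+(c))=c$ and $\PP(\bigcap_hL_h^-(c))=\theta(c)+O(1/(cm))$. For either sign and $J\ge1$, the probability that $L_h^\pm(c)$ fails for some $h\ge J$ is at most $e^{-c^2J/4}$.
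\end{lemma}

\begin{proof}
The first claim is (F2). Let $I(x)=x-1-\log x$, so that $I(x)\ge(x-1)^2/4$ on $(0,2]$. Put $\mu=1+c$ and $\mu_*=\mu(1-\theta(c))$. Then $I(\mu_*)=I(\mu)$, and hence $1-c\le\mu_*<1$.

For $\zeta\in\{\mu,\mu_*\}$ let $N_\zeta$ be the first $j\le m$ with $X_{j:m-1}>\zeta j/m$, where $X_{m:m-1}=1$ and $\min\emptyset=\infty$. Suppose $\zeta j<m$. Then $N_\zeta=j$ means that exactly $j-1$ points lie below $\zeta j/m$ and that they obey the first $j-1$ bounds. By (F2) and reflection, the latter has conditional probability $1/j$. Let $\beta(m,j)$ be the mass of the binomial law with parameters $m$ and $j/m$ at $j$. We get
$$
\zeta\,\PP(N_\zeta=j)=\frac1j\binom mj\Big(\frac{\zeta j}m\Big)^j\Big(1-\frac{\zeta j}m\Big)^{m-j}
=\frac{\beta(m,j)}j\,e^{-jI(\mu)}\,\omega_j(\zeta),
$$
where $\omega_j(\zeta)=e^{j(\zeta-1)}\big(1-\frac{(\zeta-1)j}{m-j}\big)^{m-j}$, the last factor being $1$ if $j=m$. For $\zeta j\ge m$ the probability vanishes, and we put $\omega_j(\zeta)=0$.

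Always $0\le\omega_j\le1$, and $\omega_j\ge1-2c^2j^2/m$ for $j\le m/4$. Stirling's formula gives $\beta(m,j)\le C(j^{-1/2}+(m-j+1)^{-1/2})$. As $N_{\mu_*}$ is finite, subtracting the two sums over $j$ yields
$$
|\mu\,\PP(N_\mu<\infty)-\mu_*|\le\frac{Cc^2}m\sum_{j\ge1}j^{1/2}e^{-c^2j/4}+\frac C{\sqrt m}\,e^{-c^2m/16}\le\frac C{cm}.
$$
This is the second claim, because $1-\mu_*/\mu=\theta(c)$.

For the last claim let $\mu=1\mp c$ and $x_0=\mu J/m$. We may assume $0<x_0<1$. If $L_h^\pm(c)$ fails for some $h\ge J$, then at $x=\mu h/m\in[x_0,1)$ we have $mF_m(x)\ge h$ for the sign $+$, and $mF_m(x)\le h$ for the sign $-$. In both cases the reverse submartingale $\mu^{-mx_0F_m(x)/x}$ reaches $\mu^{-J}$. By Doob's inequality, this has probability at most $\mu^J\EE\mu^{-mF_m(x_0)}\le e^{-JI(\mu)}$.
\end{proof}

We now turn to the curved boundary. With $u_k=1-l_{n+1-k}$,
$$
\{V_n\le v\}=\{l_k\le U_k\le u_k\text{ for all }k\}.
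$$
Let $t=l_x$, $A=x(1-t)$ and $B=(n-x)t$. Then $A-B=v\sqrt{nt(1-t)}$, so $A+B=\sqrt{D_x}\sqrt{nt(1-t)}$. Differentiation gives $q_x'(t)=-v/(2\gamma_xt(1-t))$ and $l_x'=2t(1-t)/(A+B)$, where primes on $l$ refer to $x$. Together with the explicit form of $l_x$, this shows that
\begin{equation}\label{ident}
\frac{l_x}{1-l_x}=\frac{4x^2}{n(v+\sqrt{D_x})^2},\quad
\frac{xl_x'}{l_x}=1+\gamma_x,\quad
\frac{(n-x)l_x'}{1-l_x}=1-\gamma_x,\quad
l_x''=\frac{2\gamma_x^3}{nv^2}.
\end{equation}
Let $\lambda_k=\log(k/(n+1-k))$, with $\lambda_0=-\infty$ and $\lambda_{n+1}=\infty$. Consecutive finite values differ by less than $2$. From the first identity, $K_k\ge\frac12$ and $D_k+3v^2\le(v+\sqrt{D_k})^2\le4(v^2+4K_k)$ we obtain, for $v\ge2$,
\begin{equation}\label{band}
\lambda_k-\log(3v^2)\le\lambda(l_k)<\lambda_k<\lambda(u_k)\le\lambda_k+\log(3v^2).
\end{equation}

From now on fix $k$ and write $t=l_k$, $\gamma=\gamma_k$, $\PP_t=\PP_{k,t}$ and $w=v\sqrt{nt/k}$. Then
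\begin{equation}\label{w}
\min\{v^2/2,\,k/4\}\le w^2=\frac{(k-nt)^2}{k(1-t)}\le\min\{v^2,k\}.
\end{equation}
For the lower bound, distinguish whether $nt\ge k/2$ or not. For the upper bound, use $0\le k-nt\le k(1-t)$.

Define
$$
\psi_i(x)=1_{[l_i,u_i]}(x)\,\PP_{i,x}(l_j\le U_j\le u_j\text{ for all }j>i),
$$
and define $\chi_i$ in the same way with $j<i$. Conditioning on $U_k$ gives, for $v\ge2$,
\begin{equation}\label{exact}
f_n(k,+,v)=d_k(v)\,\chi_k(t)\,\psi_k(t),\qquad d_k(v)=\frac{2k\gamma}v\binom nkt^k(1-t)^{n-k+1},
\end{equation}
where $d_k$ is the density of $q_k(U_k)$.

Choose any $T\in[v/2,2v]$. Let $i^+\le n+1$ be the smallest $j$ with $\lambda_j\ge\lambda_i+T$, and let $i^-\ge0$ be the largest $j$ with $\lambda_j\le\lambda_i-T$. With all constraints restricted to indices in $\{1,\dots,n\}$, put
$$
B^+=\{U_j\ge l_j\text{ for }k<j\le k^+\},\qquad B^-=\{U_j\ge l_j\text{ for }k^-\le j<k\}.
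$$

\begin{lemma}\label{Ldec}
We have $G_n(v)>0$ and
$$
f_n(k,+,v)=G_n(v)\,d_k(v)\,\PP_t(B^-)\,\PP_t(B^+)\,\big(1+O(v^{-2})\big).
$$
If $K_k\ge e^{3v}$, the error term is $O(v^{-3})$.
\end{lemma}

\begin{proof}
Let $\eta_i=v^{-3}+\PP(U_j\notin[l_j,u_j]\text{ for some }i^-\le j\le i^+)$. A violation at $j$ forces $Q_n\ge v$ at $l_j$ or at $u_j$. By (\ref{band}), these points $x$ satisfy $|\lambda(x)-\lambda_i|\le3v-1$. So $\eta_i=O(v^{-2})$ by Lemma \ref{Lmax}. Since $\log(x(1-x))$ is $1$-Lipschitz as a function of $\lambda(x)$, the second part of that lemma gives $\eta_i=O(v^{-3})$ if $K_i\ge e^{3v}$.

\emph{Step 1.} Let $j=i^+$ and $U_{n+1}=1$. We claim that
\begin{equation}\label{mix}
\dTV\big(\cL(U_j\,|\,U_i=x),\cL(U_j)\big)\le\eta_i\qquad\text{for }l_i\le x\le u_i .
\end{equation}
We may assume $j\le n$. By (F1), $-\log(1-U_j)$ equals $-\log(1-x)$ plus a variable with a log-concave density and with variance
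$$
\sigma^2=\sum_{h=i+1}^j\frac1{(n+1-h)^2}\ge\frac{e^{\lambda_j}-e^{\lambda_i}}{n+1}\ge(e^T-1)\frac{e^{\lambda_i}}{n+1}.
$$
By (\ref{band}) we have $n(u_i-l_i)\le v\sqrt{nl_i(1-l_i)}+v\sqrt{nu_i(1-u_i)}\le Cv^2\sqrt{K_i}$ and $1-u_i\ge(n+1-i)/(3v^2(n+1))$. Therefore
$$
\log\frac{1-l_i}{1-u_i}\le\frac{u_i-l_i}{1-u_i}\le Cv^4\Big(\frac{e^{\lambda_i}}{n+1}\Big)^{1/2}\le v^{-3}\sigma .
$$
Shifting a unimodal density changes it in $\dTV$ by at most the shift times its maximum. By (F4), the conditional laws for any two $x\in[l_i,u_i]$ are thus within $v^{-3}$. Averaging over $U_i$ proves (\ref{mix}).

\emph{Step 2.} Let $M_i=\sup\psi_i$ and $\bar\psi_i=\EE\psi_i(U_i)$, with $\psi_{n+1}\equiv1$. For $j=i^+$, the Markov property and (\ref{mix}) give
$$
\bar\psi_j-\eta_iM_j\le\bar\psi_i\le M_i\le\bar\psi_j+\eta_iM_j .
$$
Since $\eta_i\le\frac1{10}$, backward induction shows for every $i$ that
\begin{equation}\label{flat}
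0<M_i\le(1+5\eta_i)\bar\psi_i\le2\bar\psi_i,\qquad M_i=\bar\psi_{i^+}(1+O(\eta_i)).
\end{equation}
The induction step only uses $0<M_j\le2\bar\psi_j$, so the errors do not accumulate.

\emph{Step 3.} Let $j=k^+$. By (F3), the laws of $(U_{k+1},\dots,U_n)$ under
$$
\PP_t,\qquad \PP_t(\cdot\,|\,B^+),\qquad \PP(\cdot\,|\,B^+,\,U_k\ge t)
$$
increase stochastically in this order, the third being a mixture of the $\PP_{k,x}(\cdot\,|\,B^+)$ with $x\ge t$. The third measure is within $\eta_k$ of $\PP$, and (\ref{mix}) applies to the first. This has two consequences under $\PP_t(\cdot\,|\,B^+)$. The distribution function of $U_j$ is within $\eta_k$ of the unconditional one. Also, the increasing event $\{U_h>u_h\text{ for some }k<h\le j\}$ has probability at most $2\eta_k$.

By (F1) and (F4), $\psi_j(x)$ is a log-concave function of $\log(1-x)$, so its upper level sets are intervals. Integration over these sets gives $|\EE_t[\psi_j(U_j)\,|\,B^+]-\bar\psi_j|\le2\eta_kM_j$. With (\ref{flat}) it follows that
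$$
\psi_k(t)=\PP_t(B^+)\big(\bar\psi_j+O(\eta_kM_j)\big)=\PP_t(B^+)\,M_k\,(1+O(\eta_k)).
$$

Steps 1 and 2 carry over to the left of $k$ by reflection, since $\chi_i(x)=\psi_{n+1-i}(1-x)$. The stochastic ordering holds for $(U_1,\dots,U_{k-1})$ and $B^-$, again by (F3). Hence $\chi_k(t)=\PP_t(B^-)M_k'(1+O(\eta_k))$, where $M_k'=\sup\chi_k$. Finally, $G_n(v)=\EE\,\chi_k(U_k)\psi_k(U_k)$ and
$$
\frac{\chi_k}{M_k'}+\frac{\psi_k}{M_k}-1\le\frac{\chi_k\psi_k}{M_k'M_k}\le1 .
$$
So $G_n(v)=M_k'M_k(1+O(\eta_k))$ by (\ref{flat}), and the lemma follows from (\ref{exact}).
\end{proof}

\begin{lemma}\label{Lloc}
We have $p_k=\theta(1)+O(\log(k+1)/k)$ and
$$
\PP_t(B^+)=\gamma\Big(1+O\Big(\frac{\log v}{v^2}\Big)\Big),\qquad
\PP_t(B^-)=\frac{\theta(\gamma)}{\theta(1)}\,p_k\,\big(1+O(\Delta(k,v))\big).
$$
\end{lemma}

\begin{proof}
We treat both sides together. For the sign $+$ we may assume $k<n$. We put $m=n-k$ and $z=v$, and rescale the observations in $(t,1)$ to $W_h=(U_{k+h}-t)/(1-t)$. For the sign $-$ we put $m=k$, $z=w$ and $W_h=1-U_{k-h}/t$. Let $L_h(c)$ be the event $L_h^\pm(c)$ for the order statistics $W_h$, and let $B_h=\{U_{k\pm h}\ge l_{k\pm h}\}$. Assume first that $z\ge z_0$, a large absolute constant, and put
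$$
J=\lceil32\gamma^{-2}\log z\rceil,\qquad J_1=z^2/(8\gamma^2),\qquad\text{so that }J\le J_1\le D_k/8 .
$$

\emph{Near indices.} As $|D_x'|\le4$, we have $D_k/2\le D_x\le3D_k/2$, and so $\gamma_x^3\le3\gamma^3$, for $|x-k|\le J_1$. Taylor's formula, (\ref{ident}) and $n-k\le n(1-t)$ give
\begin{equation}\label{sandwich}
B_h\subseteq L_h(\gamma)\ \text{ for all }h,\qquad L_h(\gamma-3h\gamma^3/z^2)\subseteq B_h\ \text{ for }h\le J_1 .
\end{equation}
In particular, $L_h(\gamma/2)\subseteq B_h$ for $h\le J_1$.

Further, $J\le33\log v+K_k/4$ and $K_k\le\min\{k,n+1-k\}$. If $1\le j\le n$ and $|j-k|\le J$, both $j/k$ and $(n+1-j)/(n+1-k)$ are therefore within a factor $200\log v$ of one, and $|\lambda_j-\lambda_k|<T$. So all $B_h$ with $h\le J$ are among the constraints of $B^\pm$.

\emph{Far indices.} Consider a constraint $B_h$ of $B^\pm$ with $h>J_1$. Put $y=l_{k\pm h}$ and $\rho=|\lambda(y)-\lambda(t)|$. Then $\rho\le3v$ by (\ref{band}). From $1/x\ge4(n-x)/(nD_x)$ and $1-\gamma_x\ge(1-\gamma_x^2)/2$ we get
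$$
\frac d{dx}\lambda(l_x)=\frac{1+\gamma_x}x+\frac{1-\gamma_x}{n-x}\ge\max\Big\{\frac1x,\frac2{D_x}\Big\}.
$$
By (\ref{w}), either $J_1\ge D_k/16$, or the sign is $-$ and $J_1\ge k/32$. In both cases $\rho\ge1/32$.

If $B_h$ fails, then $nF_n(y)\ge k\pm h=ny+v\sqrt{ny(1-y)}$. For the sign $+$ we have $nF_n(y)=k+m\tilde F_m(\tilde y)$, where $\tilde y=(y-t)/(1-t)$ and $\tilde F_m$ is the empirical distribution function of the $W_h$. For the sign $-$ we have $nF_n(y)\le m\tilde F_m(\tilde y)$, where $\tilde y=y/t$ and $\tilde F_m$ belongs to $U_1/t,\dots,U_{k-1}/t$ and one additional independent uniform point.

Replacing $\tilde F_m(\tilde y)$ by its mean $\tilde y$ turns either expression into $ny+ve^{-\rho/2}\sqrt{ny(1-y)}$. The ratio $m\tilde y(1-\tilde y)/(ny(1-y))$ equals $(1-e^{-\rho})m/(n(1-t))$ or $(1-e^{-\rho})m/(nt)$, respectively, and so is at most $v^2/z^2$. Thus the standardized process $\tilde Q_m$ of $\tilde F_m$ satisfies
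$$
\tilde Q_m(\tilde y)\ge z(1-e^{-\rho/2})\ge z/65 .
$$
Up to a constant not depending on $h$, $\lambda(\tilde y)$ equals $\pm\log(e^\rho-1)$, so it stays in an interval of length $4v$. Also $\min\{v,\log m\}\le4z^2$ by (\ref{w}). By Lemma \ref{Lmax}, the probability that some far constraint of $B^\pm$ fails is $O(z^{-2})$.

\emph{Conclusion.} We use (\ref{sandwich}), the positive correlation in (F3), and the last claim of Lemma \ref{Lline}, whose bound is at most $z^{-2}$ for $c\ge\gamma/2$. With $c=\gamma(1-100z^{-2}\log z)$ they give
\begin{align*}
\PP_t\Big(\bigcap_hL_h(\gamma)\Big)&\ge\PP_t\Big(\bigcap_{h\le J}L_h(\gamma)\Big)(1-z^{-2})\ge\PP_t(B^\pm)(1-z^{-2}),\\
\PP_t(B^\pm)&\ge\PP_t\Big(\bigcap_{h\le J}B_h\Big)(1-Cz^{-2})\ge\PP_t\Big(\bigcap_hL_h(c)\Big)(1-Cz^{-2}).
\end{align*}
Lemma \ref{Lline} now yields the claim on $B^+$. Since $1/(\gamma^2k)\le1/k+4/v^2\le5/w^2$, it also yields
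\begin{equation}\label{largek}
\PP_t(B^-)=\theta(\gamma)\Big(1+O\Big(\frac{\log v}{v^2}+\frac{\log k}k\Big)\Big)\qquad\text{for }k\ge4z_0^2,
\end{equation}
where we used (\ref{w}).

Now let $k\le v$. Then $k^-=0$, because $\lambda_k-\lambda_1\le2\log k<T$. By (\ref{ident}) and $0\le1-\gamma_x\le4x/v^2$,
$$
(i/k)^2\le l_i/t\le(i/k)^2e^{4k/v^2}\qquad(i<k).
$$
Dividing a uniform sample of size $k-1$ by $e^{4k/v^2}$ changes its law by at most $4k^2/v^2$ in $\dTV$. Hence
\begin{equation}\label{smallk}
p_k-4k^2/v^2\le\PP_t(B^-)\le p_k,\qquad\theta(\gamma)=\theta(1)+O(k/v^2)\qquad\text{for }k\le v .
\end{equation}
Letting $v\to\infty$ in (\ref{largek}) and (\ref{smallk}) proves the claim on $p_k$. As each $p_k$ is positive, $\inf_kp_k>0$. The claim on $B^-$ follows from (\ref{smallk}) if $k^2/v^2\le\log(k+1)/k$, and from (\ref{largek}) otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
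Since $g_n(k,v)=d_k(v)\,\gamma\,\theta(\gamma)p_k/\theta(1)$, it suffices to insert Lemma \ref{Lloc} into Lemma \ref{Ldec}. For the last statement, distinguish whether $k\le v^{3/4}$ or not.
\end{proof}

The other theorems need the size of $g_n$ in three ranges.

\begin{lemma}\label{Lg}
\begin{itemize}
\item[(a)] If $K_k>v^{12}$, then $d_k(v)=\varphi(v)(1+O(v^{-3}))$ and $g_n(k,v)=\frac{v^2\varphi(v)}{2K_k}(1+O(v^{-3}))$.
\item[(b)] The sum of $g_n(k,v)$ over all $k\ge2$ with $K_k\le v^{12}$ is $O(v^{-5})$.
\item[(c)] For fixed $k$ we have $g_n(k,v)=2p_k\binom nkn^{-k}(k/v)^{2k+1}(1+O(v^{-2}))$ as $v\to\infty$, uniformly in $n\ge k$. Here the constant depends on $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $K=K_k$. We have
\begin{equation}\label{KL}
\binom nkt^k(1-t)^{n-k}=\beta(n,k)e^{-\Lambda},\qquad\Lambda=\int_t^{k/n}\frac{k-nx}{x(1-x)}\,dx\ge\frac{(k-nt)^2}{2k(1-t)}=\frac{w^2}2 .
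\end{equation}

(a) The formula for $l_k$ gives $k-nt\le v\sqrt{D_k}=O(v\sqrt K)$, and $k(n-k)/n=K+O(1)$. So $k(1-t)$, and $nx(1-x)$ for $t\le x\le k/n$, are $K(1+O(v/\sqrt K))$. Hence $\Lambda=v^2/2+O(v^3/\sqrt K)$. It remains to insert $\beta(n,k)=(2\pi K)^{-1/2}(1+O(1/K))$, $\gamma=\frac v{2\sqrt K}(1+O(v^2/K))$, $\theta(\gamma)=2\gamma(1+O(\gamma))$ and the estimate for $p_k$.

(b) We have $g_n(k,v)\le Cv^{-1}k(1-t)\binom nkt^k(1-t)^{n-k}$. For $k\le v$ this is at most $Cv^{-1}k(ent/k)^k\le Cv^{-1}k(ek/v^2)^k$ by (\ref{w}), and the sum over $2\le k\le v$ is $O(v^{-5})$. At most $4v^{12}$ indices remain. For them $k(1-t)\le D_k\le5v^{12}$ by (\ref{ident}), and $\Lambda\ge v/8$ by (\ref{w}) and (\ref{KL}).

(c) Here $\gamma=1+O(v^{-2})$, and $nt=k^2v^{-2}(1+O(v^{-2}))$ by (\ref{ident}).
\end{proof}

We shall also use that
\begin{equation}\label{harm}
\sum_{i\le k}\frac1{K_i}=H_k+H_n-H_{n-k}=\log n+\lambda_k+O(1).
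\end{equation}
Let $S_n(v)=2H_nv^2\varphi(v)+4v^{-3}$. The sum of $1/K_k$ over $K_k\le v^{12}$ is $O(\log v)$. Thus Theorem \ref{T1}, Lemma \ref{Lg} and reflection give
\begin{equation}\label{L1}
\sum_{k,s}\Big|\frac{f_n(k,s,v)}{G_n(v)}-\frac{v^2\varphi(v)}{2K_k}-\frac2{v^3}1_{\cE}(k,s)\Big|\le C\,\frac{\log v}{v^2}\,S_n(v).
\end{equation}
In particular, $G_n'/G_n=S_n(1+O(v^{-2}\log v))$ almost everywhere. Integration over $(v,\infty)$ yields
\begin{equation}\label{G}
-\log G_n(v)=\big(2H_nv\varphi(v)+2v^{-2}\big)\big(1+O(v^{-2}\log v)\big).
\end{equation}
The two terms correspond to the Ornstein--Uhlenbeck approximation and to the extreme observations, compare \cite[Section 2]{LS}.

In the sequel $a=a_n$, $\varepsilon=a^{-2}\log a$ and $a_\pm=a\pm a^{-1/2}$. Since $\log n=e^{a^2/2}$, the numbers $H_n\varphi(a_\pm)$ are of exact order $e^{\mp\sqrt a}$. Therefore
\begin{equation}\label{window}
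a^jG_n(a_-)\to0\ \text{ for every }j,\qquad G_n(a_+)\to1 .
\end{equation}

\begin{proof}[Proof of Theorems \ref{T2} and \ref{T3}]
Normalizing in (\ref{L1}) gives (\ref{cond}). We integrate (\ref{cond}) with respect to $\cL(V_n)$ over $v\ge a_-$. As $\pi_n(v)G_n'(v)\le Cv^{-3}$, we get from (\ref{window}) that
\begin{equation}\label{prod}
\dTV\big(\cL(R_n,V_n),\nu_n\otimes\cL(V_n)\big)=O(\varepsilon).
\end{equation}
Let $|y|\le5\log a$ and $v=(b_n+y)/a=a+\xi/a$, where $\xi=\log a-\frac12\log(2\pi)+y$. Then
\begin{equation}\label{level}
H_nv\varphi(v)=\frac{H_n}{\log n}\,\frac va\,e^{-y-\xi^2/(2a^2)}=e^{-y}\big(1-\delta_n+O((1+|y|)\varepsilon)\big).
\end{equation}
In the situation of (\ref{transition}) with finite $z$, this shows $H_nv_n^5\varphi(v_n)\to4e^{-z}$. The same holds for $z=\pm\infty$, because $v^5\varphi(v)$ decreases for $v>\sqrt5$. Since $\nu_n(\cE)\to0$, (\ref{transition}) follows from (\ref{cond}) and (\ref{prod}).

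Next insert (\ref{level}) into (\ref{G}) and expand the exponential. The functions $(1+|y|)e^{-y}\Gamma(y)$ and $e^{-2y}\Gamma(y)^{1/2}$ are bounded, so
\begin{equation}\label{marg}
\PP(aV_n-b_n\le y)=\Gamma(y)+\delta_n\Gamma'(y)+O(\varepsilon)
\end{equation}
uniformly for $|y|\le5\log a$. By monotonicity this extends to all $y$.

Since $\tau_n$ equals $l_{r_n}$ or $u_{r_n}$ at the level $v=V_n$, (\ref{band}) and (\ref{marg}) show that $\lambda(\tau_n)=\lambda_{r_n}+O(\log a)$ with probability $1-O(\varepsilon)$. By (\ref{harm}), for either sign $s$, the labels $(k,s)$ with $\lambda_k\le x\log n+O(\log a)$ have $\nu_n$-measure $(1+x)/4+O(\log a/\log n)$. Now (\ref{prod}) and (\ref{marg}) prove the expansion in Theorem \ref{T3}. For its last statement, replace $x$ by $\lambda(x)/\log n$, sum over $s$, and note that $\max\Gamma'=1/e$.
\end{proof}

The error in (\ref{prod}) is too large for Theorem \ref{T4}. We reduce it by a concavity argument in the level $v$.

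\begin{proof}[Proof of Theorem \ref{T4}]
For fixed $k$, Theorem \ref{T1}, Lemma \ref{Lg}(c) and (\ref{window}) give
$$
\PP(R_n=(k,+))\sim\PP(R_n=(k,+),V_n>a_+)\sim\frac{p_kk^{2k}}{k!\,a^{2k}}.
$$
The label $(k,-)$ has the same probability as $(j,+)$ with $j=n+1-k$. This probability is at most $G_n(a_-)+\PP(q_j(U_j)\ge a_-)$. By Chernoff's bound, (\ref{KL}) and (\ref{w}), the last term is at most $e^{-a_-^2/4}$ for large $n$. This proves (\ref{fixedk}).

Consider the disjoint events
$$
A_0=\{K_{r_n}\ge\log n,\ a_-\le V_n\le a_+\},\qquad A_1=\{R_n\in\cE,\ V_n>a_+\}.
$$
We have just seen that $\alpha:=\PP(A_1)\sim2a^{-2}=1/\log\log n$. By Theorem \ref{T1} and Lemma \ref{Lg},
\begin{align*}
\PP(R_n\notin\cE,\ V_n>a_+)&\le C\int_{a_+}^\infty\big(v^{-5}+H_nv^2\varphi(v)\big)\,dv=O(a^{-4}),\\
\PP(K_{r_n}<\log n,\ a_-\le V_n\le a_+)&\le C\big(a^{-3}+a^2\varphi(a_-)\log\log n\big)=O(a^{-3}).
\end{align*}
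With (\ref{window}) we get $\PP(A_0\cup A_1)=1-o(\alpha)$.

Let $K_k\ge\log n$ and $|v-a|\le2$. We choose $T=a$, so that $k^\pm$ do not depend on $v$, and put $\Psi_k(v)=\log\big(\PP_t(B^-)\PP_t(B^+)\big)$. By (F1) and (\ref{ident}), the constraints of $B^-$ and $B^+$ read
$$
\sum_{i=j}^{k-1}\frac{E_i}i\le\int_j^k\frac{1+\gamma_x}x\,dx\qquad\text{and}\qquad\sum_{i=k+1}^j\frac{E_i}{n+1-i}\ge\int_k^j\frac{1-\gamma_x}{n-x}\,dx .
$$
Each $\gamma_x$ is a concave function of $v$. So these constraints define a convex set in the variables $(v,E_1,\dots,E_n)$, and $\Psi_k$ is concave by (F4). Lemmas \ref{Lloc} and \ref{Lg}(a) give
$$
\Psi_k(v)=\log\frac{a^2}{2K_k}+\frac{2(v-a)}a+O(\varepsilon),\qquad|v-a|\le2 .
$$
By concavity, every difference quotient of $\Psi_k$ on $[a_-,a_+]$ lies between $\Psi_k(a+2)-\Psi_k(a+1)$ and $\Psi_k(a-1)-\Psi_k(a-2)$. Both are $2/a+O(\varepsilon)$. Hence
$$
\Psi_k(v)=\Psi_k(a)+2(v-a)/a+O(\varepsilon a^{-1/2}),\qquad a_-\le v\le a_+,
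$$
and $\varepsilon a^{-1/2}=o(\alpha)$. Since $K_k\ge e^{3v}$, the sharper form of Lemma \ref{Ldec} and Lemma \ref{Lg}(a) yield
$$
f_n(k,+,v)=e^{\Psi_k(a)}\cdot G_n(v)\varphi(v)e^{2(v-a)/a}\cdot(1+o(\alpha)),
$$
uniformly for $K_k\ge\log n$ and $a_-\le v\le a_+$. Reflection covers the sign $-$.

Thus, given $A_0$, the law of $(R_n,V_n)$ is within $o(\alpha)$ of a product $\nu\otimes\mu_0$ of probability measures on $\{K_k\ge\log n\}$ and $[a_-,a_+]$. Given $A_1$, it is by symmetry a product $e_n\otimes\mu_1$, with $\mu_1$ on $(a_+,\infty)$. Consequently, in total variation,
$$
\cL(R_n,V_n)-\cL(R_n)\otimes\cL(V_n)=\alpha(1-\alpha)\,(e_n-\nu)\otimes(\mu_1-\mu_0)+o(\alpha).
$$
Since $e_n\perp\nu$ and $\mu_1\perp\mu_0$, the distance in (\ref{dep1}) is $2\alpha+o(\alpha)$.

It remains to prove (\ref{dep2}). Let $A=\{\tau_n\le x\}$ and $B=\{V_n\le y\}$. By reflection we may assume $0<x\le\frac12$. Subscripts $0$ and $1$ now denote conditioning on $A_0$ and $A_1$. On $A_0$, the events $A$ and $\{\lambda_{r_n}\le\lambda(x)\}$ can differ only if $|\lambda_{r_n}-\lambda(x)|\le\log(3a_+^2)$. By Theorem \ref{T1}, Lemma \ref{Lg}(a) and (\ref{harm}), this has probability $O(a^2\varphi(a_-)\log a)=o(\alpha)$. So $\mathrm{Cov}_0(1_A,1_B)=o(\alpha)$ and, uniformly in $x$ and $y$,
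$$
\mathrm{Cov}(1_A,1_B)=\alpha\Big[\mathrm{Cov}_1(1_A,1_B)+\big(\PP_1(A)-\PP_0(A)\big)\big(\PP_1(B)-\PP_0(B)\big)\Big]+o(\alpha).
$$
If $x\ge1/(n+1)$, then $A=\{R_n=(1,+)\}$ on $A_1$ by (\ref{band}). So $\mathrm{Cov}_1(1_A,1_B)=0$ and $\PP_1(A)=\frac12$, and the bracket has modulus at most $\frac12$. If $x\le1/(n+1)$, then $\PP_0(A)=0$ by (\ref{band}), because $\lambda_{r_n}-\lambda_1\ge\log\log n$ on $A_0$. The bracket then equals $\EE_1[1_A(1_B-\PP_0(B))]$, which has modulus at most $\PP_1(A)\le\frac12$. For $x=1/(n+1)$ and $y=a_+$ it equals $-\frac12$. This proves (\ref{dep2}).
\end{proof}

\end{document}
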